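\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem*{introthm}{Theorem \ref{main}}
\newtheorem*{introprop}{Proposition \ref{graphoid}}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newtheorem{nota}{Notation}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}

\title{A short proof of the intersection property\\ for factorisation spaces}
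\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sergeant-Perthuis showed that an intersection of factorisation spaces, or
hierarchical model subspaces, is the factorisation space over the intersection
of the corresponding lower sets. The set of variables, their state spaces and
the family being intersected may all be infinite. We prove this theorem in two
paragraphs, starting from the definition: choose a smallest lower set over
which the function factorises, then use one division and one substitution to
see that it lies inside every other. The proof needs no M\"obius inversion, no
decomposition into interaction subspaces and no passage from a finite case to
the general one. Minimal factorisations, the graphoid intersection property and
the Hammersley--Clifford theorem follow.
\end{abstract}

\section{Introduction}

\subsection{Intersection property}

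\subsubsection{Conditional independence and graphoids}

Write $X\indep Y\mid Z$ when the random variables $X$ and $Y$ are independent
given $Z$. Of Pearl's graphoid axioms for this relation
\cite[Chapter 3]{Pearl}, all but one hold for every probability law. The
remaining axiom holds under a positivity assumption.

\begin{introprop}[Graphoid intersection property]
If $W,X,Y,Z$ have a strictly positive joint law on a product of four finite
sets, then
\[
X\indep Y\mid (Z,W)\ \text{ and }\ X\indep W\mid (Z,Y)
\quad\Longrightarrow\quad X\indep (Y,W)\mid Z .
\]
\end{introprop}

Each of these three relations says that the law is a product of two functions
of fewer variables. The proposition therefore turns two factorisations of one
function into a third that refines both. The same can be done for any family of
factorisations.

\subsubsection{Factorisation spaces}

\begin{nota}
Let $(E_i)_{i\in I}$ be sets, indexed by an arbitrary set $I$. For
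$a\subseteq I$ put $E_a=\prod_{i\in a}E_i$, and let $x_a$ be the restriction to
$a$ of a point $x\in E=E_I$. The power set of $I$ is $\Pa(I)$. For
$\A\subseteq\Pa(I)$, the family of all subsets of members of $\A$ is written
$\hat\A$, and $\A$ is a \emph{lower set} if $\A=\hat\A$.
\end{nota}

\begin{defn}[Factorisation space \cite{SP}]\label{def}
A function $f:E\to\R_{>0}$ \emph{factorises over} $\A\subseteq\Pa(I)$ if
\begin{equation}\label{fact}
f(x)=\prod_{k=1}^{n}f_k(x_{a_k})\qquad(x\in E)
\end{equation}
for some $n\geq0$, finite sets $a_k\in\hat\A$ and functions
$f_k:E_{a_k}\to\R_{>0}$. We call $a_k$ the \emph{scope} of $f_k$. The functions
that factorise over $\A$ form the \emph{factorisation space} $\F_\A$.
\end{defn}

\subsubsection{Main theorem}

Our purpose is to give a simpler proof of the following result of
Sergeant-Perthuis \cite[Theorem 4.1]{SP}.

\begin{introthm}[Intersection property]
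For arbitrary sets $I$ and $(E_i)_{i\in I}$, and an arbitrary family
$(\A_j)_{j\in J}$ of subsets of $\Pa(I)$,
\[
\bigcap_{j\in J}\F_{\hat\A_j}=\F_{\bigcap_{j\in J}\hat\A_j}.
\]
\end{introthm}

\subsection{Earlier proofs and the Hammersley--Clifford theorem}

The best known instance of Theorem \ref{main} is the Hammersley--Clifford
theorem \cite{HC}: a strictly positive law is Markov with respect to a graph
exactly when it factorises over the cliques. The earlier proofs of the
intersection property that we know of are of two kinds.

\subsubsection{Proofs by decomposition into interactions}

When $I$ and the $E_i$ are finite, Lauritzen \cite[Proposition B.5]{Lauritzen}
reads the property off the decomposition of $\R^E$ into interaction subspaces,
for which see also Speed \cite{Speed}. Chan and Yeung \cite{CY} use such a
decomposition to obtain minimal factorisations.

The most economical form of this method is the one in Grimmett's proof
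\cite{Grimmett} of the Hammersley--Clifford theorem; Kuo, Sloan, Wasilkowski and
Wo\'zniakowski \cite{KSWW} develop it for general functions of several
variables. One picks $o\in E$ and introduces, for each finite $a$,
\begin{equation}\label{mobius}
\phi_a(x_a)=\sum_{b\subseteq a}(-1)^{|a\setminus b|}\ln f(x_b,o_{I\setminus b}).
\end{equation}
Two identities then have to be established: $\ln f=\sum_a\phi_a$, by M\"obius
inversion, and $\phi_a=0$ for $f\in\F_\A$ and $a\notin\hat\A$, by cancelling
terms in pairs. This argument adapts to the full setting of Theorem \ref{main},
and it is the shortest earlier route known to us.

\subsubsection{Proofs by fixing variables}

The textbook proof of Proposition \ref{graphoid} (see
\cite[Chapter 3]{Lauritzen}) isolates one factor and fixes a variable that this
factor does not involve. From
$g(x_1,x_2)h(x_2,x_3)=p(x_1,x_3)q(x_2,x_3)$ one gets
\begin{equation}\label{textbook}
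g(x_1,x_2)=p(x_1,o_3)\,\frac{q(x_2,o_3)}{h(x_2,o_3)},
\end{equation}
so $g$ splits into factors with smaller scopes.

This device is also the basis of \cite[Lemma 3.1]{SP}. In that paper it is
combined with a calculus of coverings and an induction on the number of factors
to settle the case of two families and finite $I$. A second step removes the
restriction on $I$, and a third, which needs a further lemma, reaches arbitrary
$J$. Arditti, Como and Fagnani \cite[Lemma 1]{ACF} treat two families and finite
$I$ with the same device and an induction on $k$-fold intersections of scopes.
Both papers then deduce that minimal factorisations exist.

In abstract form the device is condition (C) of \cite[Definition 2.6]{SP2}.
There, maximal elements are removed in an induction on the height of a poset to
construct an interaction decomposition, which in turn gives the intersection
property. See \cite{BPSV} for a version for presheaves.

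\subsubsection{A new proof of the intersection property}

We borrow the device \eqref{textbook} from these works, and apply it at a
maximal scope, as in \cite{SP2}. Our contribution is to apply it to a
factorisation chosen to be minimal \emph{at the outset}. A lower set with the
fewest members, among those over which $f$ factorises, exists for trivial
reasons. A single use of the device shows that it is contained in all the
others.

This lower set is finite and does not depend on $j$, so the sizes of $I$ and $J$
never enter. The calculus of coverings, the theorem for two families and both
extension steps of \cite{SP} all disappear. Compared with the proof by
\eqref{mobius}, there are no components to construct, no inversion formula and
no cancellation to check: the only computation is one substitution in the
equation $g=f/h$. In exchange, we do not get a closed formula for the factors.

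\subsection{Structure of this document}

Section \ref{sec-lower} fixes conventions. Section \ref{sec-main} contains the
whole proof of Theorem \ref{main}, which relies on no cited result. Section
\ref{sec-app} recovers the applications given in \cite{SP}.

\section{Lower sets and factorisation spaces}\label{sec-lower}

By Definition \ref{def}, $\F_\A=\F_{\hat\A}$, and $\F_\A\subseteq\F_\B$ whenever
$\A\subseteq\B$. Each $\F_\A$ is a group under pointwise multiplication, since
factorisations can be concatenated and factors inverted. The empty product is
the function $1$.

\begin{rem}
If $E$ is empty there is only one function on $E$, and Theorem \ref{main} is
trivial. Intersections of factorisation spaces are taken inside $\F_{\Pa(I)}$,
so for empty $J$ both sides of the theorem equal $\F_{\Pa(I)}$. We may therefore
assume in the proof that $E$ and $J$ are nonempty. Allowing real factors of
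either sign in \eqref{fact} would give the same spaces, because the factors of a
positive function can be replaced by their absolute values.
\end{rem}

\section{Intersection property for arbitrary families}\label{sec-main}

\begin{thm}[Intersection property]\label{main}
For arbitrary sets $I$ and $(E_i)_{i\in I}$, and an arbitrary family
$(\A_j)_{j\in J}$ of subsets of $\Pa(I)$,
\begin{equation}
\bigcap_{j\in J}\F_{\hat\A_j}=\F_{\bigcap_{j\in J}\hat\A_j}.
\end{equation}
\end{thm}

\begin{proof}
The inclusion $\supseteq$ holds because $\F_\A$ increases with $\A$. Let $f$
belong to the left side. Then $f$ factorises over some finite lower set, namely
the subsets of $a_1,\dots,a_n$ in any one factorisation \eqref{fact}. Choose a
finite lower set $\M$ with $f\in\F_\M$ and with as few members as possible. It
suffices to show that $\M\subseteq\hat\A_j$ for every $j$.

Suppose this fails for some $j$, and let $a$ be maximal under inclusion in
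$\M\setminus\hat\A_j$. No superset of $a$ lies in $\hat\A_j$, so $a$ is maximal
in $\M$, and $\N=\M\setminus\{a\}$ is a lower set. Collect the factors of scope
$a$ in a factorisation over $\M$ to write $f(x)=g(x_a)h(x)$ with $h\in\F_\N$.
Factorising $f$ over $\hat\A_j$ and $1/h$ over $\N$ gives
\begin{equation}\label{key}
g(x_a)=\frac{f(x)}{h(x)}=\prod_{k=1}^{m}g_k(x_{b_k}),
\qquad b_k\in\hat\A_j\cup\N,
\end{equation}
so that no $b_k$ is a superset of $a$. Now give fixed values to the variables
outside $a$. The left side of \eqref{key} is unchanged, and the $k$th factor
becomes a function of $x_{a\cap b_k}$. Each $a\cap b_k$ is a proper subset of
$a$, hence a member of $\N$. Thus $g$, and with it $f=gh$, factorises over $\N$.
This contradicts the choice of $\M$.
\end{proof}

\begin{rem}
Positivity is used only to divide by $h$, so $\R_{>0}$ can be replaced by any
abelian group, as \cite{ACF} observes in the finite case. Zeros cannot be
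allowed. On $\{0,1\}^3$, the indicator of $x_1=x_2=x_3$ is the product of any
two of the indicators of $x_1=x_2$, $x_1=x_3$ and $x_2=x_3$, but it is not a
product of functions of one variable.
\end{rem}

\begin{rem}
Finiteness of the scopes is used only to find a finite $\M$, and it cannot be
dropped either. On $\{1,2\}^{\mathbb N}$, the function $\limsup_i x_i$ depends
only on $(x_i)_{i\geq j}$ for every $j$, yet it is not constant.
\end{rem}

\section{Applications}\label{sec-app}

The results of this section are known, and we derive them from Theorem
\ref{main} along the lines of \cite[Section 5]{SP}.

\subsection{Minimal factorisation}

\begin{cor}[\cite{CY,SP}]
For every $f\in\F_{\Pa(I)}$ there is a finite lower set $\M_f$ such that, for
all $\A\subseteq\Pa(I)$,
\[
f\in\F_\A\iff\M_f\subseteq\hat\A .
\]
In particular $\F_{\M_f}$ is the least factorisation space containing $f$.
\end{cor}

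\begin{proof}
Let $\M_f$ be the intersection of all lower sets over which $f$ factorises. It
is finite because one of them is, and $f\in\F_{\M_f}$ by Theorem \ref{main}.
\end{proof}

\subsection{Markov properties and Hammersley--Clifford}

Let $I$ and the $E_i$ be finite, and let $(X_i)_{i\in I}$ have a strictly
positive law $P$ on $E$, with marginals $P_a$. If $I$ is the disjoint union of
$u,v,w$, then $X_u\indep X_v\mid X_w$ means that
$P\,P_w=P_{u\cup w}P_{v\cup w}$, and
\begin{equation}\label{ci}
X_u\indep X_v\mid X_w\iff P\in\F_{\{u\cup w,\,v\cup w\}}.
\end{equation}
For the direct implication, divide by $P_w$. For the converse, let
$P=g(x_u,x_w)h(x_v,x_w)$, and put $\bar g=\sum_{x_u}g$ and
$\bar h=\sum_{x_v}h$. Then $P_{u\cup w}=g\bar h$, $P_{v\cup w}=\bar gh$ and
$P_w=\bar g\bar h$, which gives the required equality.

\begin{prop}[Graphoid intersection property]\label{graphoid}
If $W,X,Y,Z$ have a strictly positive joint law on a product of four finite
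sets, then
\[
X\indep Y\mid (Z,W)\ \text{ and }\ X\indep W\mid (Z,Y)
\quad\Longrightarrow\quad X\indep (Y,W)\mid Z .
\]
\end{prop}

\begin{proof}
Index the variables by their names. By \eqref{ci}, the law factorises over the
lower set of all $a\not\supseteq\{X,Y\}$, and over the lower set of all
$a\not\supseteq\{X,W\}$. A set in both either omits $X$ or lies in $\{X,Z\}$. By
Theorem \ref{main} the law factorises over $\{\{X,Z\},\{W,Y,Z\}\}$, and
\eqref{ci} concludes.
\end{proof}

Let $G$ be a simple graph on an arbitrary vertex set $I$. Write $\partial i$ for
the set of neighbours of $i$, and $\C$ for the lower set of cliques, the empty
one included. For distinct non-adjacent vertices $i,k$ put
$[i,k]=\{I\setminus\{i\},I\setminus\{k\}\}$, and for each vertex $i$ put
$[i]=\{I\setminus\{i\},\{i\}\cup\partial i\}$.

\begin{cor}[Hammersley--Clifford \cite{HC}, in the form of \cite{SP}]
For arbitrary sets $(E_i)_{i\in I}$, with $(i,k)$ running over the pairs of
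distinct non-adjacent vertices,
\begin{equation}\label{hc}
\bigcap_{(i,k)}\F_{[i,k]}=\bigcap_{i\in I}\F_{[i]}=\F_\C .
\end{equation}
If $I$ and the $E_i$ are finite and $P$ is a strictly positive law on $E$, the
following are therefore equivalent:
\begin{enumerate}
\item $X_i\indep X_k\mid X_{I\setminus\{i,k\}}$ for all distinct non-adjacent
$i,k$ (pairwise Markov property);
\item $X_i\indep X_{I\setminus(\{i\}\cup\partial i)}\mid X_{\partial i}$ for all
$i$ (local Markov property);
\item $P\in\F_\C$.
\end{enumerate}
\end{cor}

\begin{proof}
A set $a$ lies in $\widehat{[i,k]}$ exactly when it does not contain both $i$
and $k$. It lies in $\widehat{[i]}$ exactly when it omits $i$ or all its other
elements are neighbours of $i$. Each of these two families of lower sets thus
has intersection $\C$, and Theorem \ref{main} gives \eqref{hc}. By \eqref{ci},
the three conditions say that $P$ belongs to the three spaces in \eqref{hc}.
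\end{proof}

\end{document}
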